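# Sharp Hardness of Submodular Cost Allocation: Partition Matching, a Trichotomy and the Size of the Gap

Claude

*Autonomous unpublished manuscript*

## Abstract

In Minimum Submodular Cost Allocation (MSCA), $n$ elements are divided among $k$ labels, each with its own non-negative submodular cost function. Ene and Vondrák proved that deciding whether the optimum is zero is NP-hard for $k=3$, when each cost is a modular function plus a directed cut function. We strengthen this theorem and locate its limits, for costs that vanish on the empty set.

It is NP-hard to distinguish optimum $0$ from optimum $\Omega(n)$ even if the three graphs are undirected, two are matchings, and the third has components of at most three vertices. Hence Partition Matching is NP-complete for $k=3$ and $k=4$, the two cases left open. More generally, let each cost be a modular function plus disjoint weighted copies of functions from a fixed finite family. For every choice of families, we determine whether MSCA is in P, approximable only within a constant, or inapproximable (assuming P $\ne$ NP).

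For costs with values in $[0,1]$ and fixed $k\ge3$, the best cost that polynomially many value queries can guarantee tends to exactly $1-1/(k-1)$ as the optimum tends to zero. For large fixed $k$, it is NP-hard to distinguish optimum $0$ from optimum $1-(1+o(1))/k$. Finally, if $k\ge3$ is fixed and only two costs may be non-monotone, the best randomized approximation ratio in the value oracle model is $\Theta(\sqrt{n/\log n})$.

## 1 Introduction

In many labeling problems, each label pays for the set of elements it receives, and the payment is a submodular function of that set. Multiway Cut, Uniform Metric Labeling and facility location all have this form. Chekuri and Ene [3] proposed the following common generalization.

**Minimum Submodular Cost Allocation (MSCA).** The input is a set $V$ of $n$ elements and non-negative submodular functions $f_1,\dots,f_k$ on $2^V$. The task is to minimize $\sum_i f_i(A_i)$ over partitions $(A_1,\dots,A_k)$ of $V$, where parts may be empty.

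We write OPT for the minimum. Throughout, a *cost function* is a non-negative, rational-valued submodular function with $f(\emptyset)=0$, and every $f_i$ is a cost function.

Monotone costs are well understood. Svitkina and Tardos [19] gave a tight $O(\log n)$-approximation, and Santiago and Shepherd [15] gave a $k$-approximation. Mizutani [13] improved the latter to $k/2$, which is optimal under the Unique Games Conjecture (UGC).

For general costs, Ene and Vondrák [4] ruled out every multiplicative factor. They showed that testing $\mathrm{OPT}=0$ is NP-hard for $k=3$ and $f_i=c_i+\delta_{G_i}$, where $c_i$ is modular with $0/1$ coefficients and $\delta_{G_i}$ is the cut function of a directed graph. For undirected graphs, testing $\mathrm{OPT}=0$ amounts to the following problem from their paper.

**Partition Matching.** The input is $k$ families $\mathcal P_1,\dots,\mathcal P_k$, each consisting of pairwise disjoint subsets of $V$. The question is whether some members of these families form a partition of $V$.

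They proved NP-completeness for $k=5$ and asked about $k=3$ and $k=4$. The simplex-coloring conjecture from the same paper was later proved by Mirzakhani and Vondrák [12], but we know of no strengthening of the hardness theorem.

**Our Results.** We ask how simple the functions in this theorem can be, how large the gap can be, and how many functions must be non-monotone. Our first result simplifies the functions, gives a linear gap, and answers the question above.

**Theorem 1.** *For some $\varepsilon>0$ it is NP-hard to distinguish $\mathrm{OPT}=0$ from $\mathrm{OPT}\ge\varepsilon n$, for $k=3$ and $f_i=c_i+\delta_{G_i}$. Here each $c_i$ is modular with $0/1$ coefficients, and the graphs are undirected and unweighted. The components of $G_1$ have at most three vertices, and $G_2,G_3$ are matchings. Consequently, Partition Matching is NP-complete for every $k\ge3$.*

The component sizes $(3,2,2)$ are the smallest possible, and the same pattern governs arbitrary submodular building blocks. Fix finite families $\Gamma_1,\dots,\Gamma_k$ of cost functions, each function on its own finite ground set.

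**MSCA$(\Gamma_1,\dots,\Gamma_k)$.** Each $f_i$ is the sum of a non-negative modular function and of non-negatively weighted copies of members of $\Gamma_i$. The copies used in one $f_i$ are placed on pairwise disjoint subsets of $V$.

Two parameters of a cost function $\varphi$ on a set $U$ determine the complexity.

- Say that $\varphi$ *splits* over a partition of $U$ into blocks $B$ if $\varphi(S)=\sum_B\varphi(S\cap B)$ for all $S$. Let $s(\varphi)$ be the least positive integer such that $\varphi$ splits over blocks of at most that size.
- A *zero* of $\varphi$ is a set of value $0$. Let $U_\varphi$ be the union of the zeros. The digraph $G_\varphi$ on $U_\varphi$ has an arc $(u,v)$, for $u\ne v$, if every zero containing $u$ contains $v$. Let $z(\varphi)$ be the size of its largest weakly connected component, or $1$ if $U_\varphi=\emptyset$.

Let $s_i$ and $z_i$ be the maxima of these parameters over $\Gamma_i$, or $1$ if $\Gamma_i$ is empty. We will see that $z_i\le s_i$. Call a sequence *large* if at least three entries are $\ge2$ and at least one entry is $\ge3$.

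**Theorem 2.** *For all fixed finite families $\Gamma_1,\dots,\Gamma_k$, the problem MSCA$(\Gamma_1,\dots,\Gamma_k)$ behaves as follows.*

*(a) If $(s_i)$ is not large, it is solvable in polynomial time.*

*(b) If $(s_i)$ is large and $(z_i)$ is not, it has a constant-factor approximation, and it is NP-hard to approximate within some constant greater than $1$.*

*(c) If $(z_i)$ is large, then for some $\varepsilon>0$ it is NP-hard to distinguish $\mathrm{OPT}=0$ from $\mathrm{OPT}\ge\varepsilon n$.*

If the copies may overlap, one obtains a valued constraint satisfaction problem, and general dichotomies such as [2, 20] apply. In particular, three-family Partition Matching without size bounds is within the scope of [2]. Those theorems do not cover disjoint copies. Disjointness is a restriction on fan-out in the sense of Feder [6], and it creates new tractable cases that are solved by matching. The contrast between pairs and triples is familiar from graph factor problems [11].

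To measure the gap on an absolute scale, call an instance *bounded* if every $f_i$ takes values in $[0,1]$. Giving all elements one label then costs at most $1$. The next theorem determines how much better one can do when the optimum is nearly zero.

**Theorem 3.** *Fix $k\ge3$ and $\varepsilon>0$, and let $\gamma_k=1-\frac1{k-1}$. The following hold for bounded instances.*

*(a) If $\mathrm{OPT}\le\varepsilon$, a partition of cost at most $\gamma_k+4\sqrt{k\varepsilon}$ can be found in polynomial time with value oracles.*

*(b) Distinguishing $\mathrm{OPT}\le\varepsilon$ from $\mathrm{OPT}\ge\gamma_k$ requires $2^{\Omega(n)}$ value queries, even with randomization.*

*(c) Under the UGC, it is NP-hard to distinguish $\mathrm{OPT}\le\varepsilon$ from $\mathrm{OPT}\ge\gamma_k-\varepsilon$.*

*(d) If $k\ge25$, it is NP-hard to distinguish $\mathrm{OPT}=0$ from $\mathrm{OPT}\ge1-\frac1{k-4\sqrt k}$.*

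The functions in (c) and (d) are explicit. When the optimum is exactly zero, (a) and (d) place the threshold at $1-(1+o(1))/k$. We do not determine that threshold exactly.

Finally, complete inapproximability needs three non-monotone functions.

**Theorem 4.** *Fix $k\ge3$ and suppose that $f_3,\dots,f_k$ are monotone. Then MSCA has a randomized polynomial-time $O(\sqrt{n/\log n})$-approximation with value oracles. Every algorithm for this case that makes polynomially many value queries has ratio $\Omega(\sqrt{n/\log n})$.*

**Organization.** Section 2 contains the main reduction and proves Theorem 1. Section 3 completes the proof of Theorem 2. Sections 4 and 5 prove Theorems 3 and 4. Three standard facts are collected in the appendix.

## 2 Hardness with Disjoint Copies

This section proves the following general statement.

**Proposition 5.** *Let $\varphi_1,\varphi_2,\varphi_3$ be cost functions with $z(\varphi_1)\ge3$ and $z(\varphi_2),z(\varphi_3)\ge2$. Consider instances with $k=3$ in which $f_i$ is a $0/1$ modular function $c_i$ plus disjoint unweighted copies of $\varphi_i$. For some $\varepsilon>0$, it is NP-hard to distinguish $\mathrm{OPT}=0$ from $\mathrm{OPT}\ge\varepsilon n$ on these instances.*

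The given functions may enforce equalities between elements, or only implications in one direction. To handle both, we check each 1-in-3 clause twice, once from above and once from below.

### 2.1 Gadgets from Zero Sets

We use the representation of zeros from [4, Lemma 5 and Proposition 14]: a set $S$ is a zero of $\varphi$ exactly when $S\subseteq U_\varphi$ and no arc of $G_\varphi$ leaves $S$. In particular, $\emptyset$ and $U_\varphi$ are zeros. By its definition, $G_\varphi$ is transitive.

**Lemma 6.** *If $z(\varphi)\ge3$, then $G_\varphi$ has distinct vertices $a,b,c$ such that either $(a,b),(a,c)$ are both arcs or $(b,a),(c,a)$ are both arcs.*

*Proof.* The underlying undirected graph contains a path on three vertices. Choose an arc for each of its two edges. If both arcs leave the middle vertex, or both enter it, we are done. Otherwise they form a directed path, whose first vertex has arcs to both other vertices by transitivity. ∎

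Fix such $a,b,c$ for $\varphi_1$. Let $\preceq$ mean $\le$ if the first alternative holds, and $\ge$ otherwise. Given a partition, let $y_i(v)$ be $1$ if $v\in A_i$ and $0$ otherwise.

A *gadget of color $i$* is a copy of $\varphi_i$ with one designated input element and one or two output elements. Its remaining elements are *private* and belong to no other gadget. There are three kinds. Each stated inequality holds whenever the gadget has cost zero.

- A *splitter* has color 1, input $a$ and outputs $b,c$. It enforces $y_1(\text{in})\preceq y_1(\text{out})$ for both outputs.
- A *forward wire* of color $i$ enforces $y_i(\text{in})\preceq y_i(\text{out})$.
- A *backward wire* of color $i$ enforces $y_i(\text{out})\preceq y_i(\text{in})$.

Both wires exist in every color: take the two ends of an arc of $G_{\varphi_i}$ as input and output, in the appropriate order.

### 2.2 The Reduction

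*Proof of Proposition 5.* For 3-CNF formulas in which each variable occurs five times, it is NP-hard to distinguish satisfiable formulas from those in which every assignment violates a fixed positive fraction of the clauses [7].

We apply the usual reduction to 1-in-3 SAT (cf. [16]). Replace each clause $\lambda_1\vee\lambda_2\vee\lambda_3$ by
$$(\neg\lambda_1,p,q),\qquad(\lambda_2,q,r),\qquad(\neg\lambda_3,r,t),$$
where $p,q,r,t$ are new variables and each triple must contain exactly one true literal. The new variables can be set to satisfy all three triples exactly when the original clause holds. Thus, for some $\varepsilon_0>0$, it is NP-hard to tell whether a 1-in-3 formula with $m$ clauses is satisfiable or every assignment violates at least $\varepsilon_0m$ clauses. Each variable occurs between one and five times.

**Construction.** Create an element $r_x$ for each variable $x$, and two elements $C^+,C^-$ for each clause $C$. For each literal $\lambda$ we build a rooted tree $T_\lambda$ whose nodes are gadgets. Whenever $\lambda$ is the $j$-th literal of a clause $C$:

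- $T_\lambda$ receives an *even leaf* of color $j$ with output $C^+$;
- $T_{\neg\lambda}$ receives an *odd leaf* of color $j$ with output $C^-$.

Join the leaves of each tree by a full binary tree whose internal nodes have color 1. Above it add a root with a single child. The root of $T_x$ has color 1 and the root of $T_{\neg x}$ has color 2. Both roots have input $r_x$.

Next, replace each edge ending in an odd leaf by a path of length three, and every other edge by a path of length two. Color the new nodes so that adjacent nodes have different colors. This is possible because any two vertices of a triangle, equal or not, are joined by walks of lengths two and three. Now branching nodes and even leaves have even depth, and odd leaves have odd depth.

The branching nodes are splitters. Every other node is a forward wire if its depth is even and a backward wire if its depth is odd. For each tree edge, identify the input of the child with an output of the parent, using different outputs for different children.

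Each non-private element lies in two or three gadgets, all of different colors. Its *list* is the set of these colors. A private element has list $\{1,2,3\}$. Put $c_i(v)=0$ if $i$ is in the list of $v$, and $c_i(v)=1$ otherwise. Let $f_i$ be $c_i$ plus the gadgets of color $i$, which are pairwise disjoint. Each tree has bounded size, so $n=O(m)$.

**Completeness.** Take a satisfying assignment. In $T_\lambda$, switch on the nodes of even depth if $\lambda$ is true, and those of odd depth if $\lambda$ is false.

Every non-private element then lies in exactly one gadget that is on. This is clear for $r_x$ and for the elements on tree edges. For $C^+$ and $C^-$, the leaf of color $j$ is on exactly when the $j$-th literal of $C$ is true.

For each gadget of color $i$ that is on, give label $i$ to its copy of $U_{\varphi_i}$, which includes its input and outputs. Give each remaining private element a label different from the color of its gadget. All lists are respected, and each gadget is evaluated at $\emptyset$ or $U_{\varphi_i}$. The cost is zero.

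**Soundness.** Let $\rho\in(0,1]$ be a lower bound on the positive values of the $\varphi_i$. Take a partition of cost $\kappa$. A *fault* is a gadget of positive cost or an element labeled outside its list. There are at most $\kappa/\rho$ faults.

Call $x$ *spoiled* if $T_x$ or $T_{\neg x}$ contains a fault. Each fault spoils at most three variables, so at most $15\kappa/\rho$ clauses contain a spoiled variable.

Assign $x=y_1(r_x)$, and identify literals with their $0/1$ values. If $x$ is not spoiled, then $y_2(r_x)=1-x$. For $\lambda\in\{x,\neg x\}$ and a node of $T_\lambda$ of color $i$, we claim that its input and each output $v$ satisfy
$$\lambda\preceq y_i(v)\ \text{ at even depth},\qquad y_i(v)\preceq1-\lambda\ \text{ at odd depth}.$$
The claim holds at the input of the root. Each gadget carries it from its input to its outputs. If a parent of color $i$ shares $v$ with a child of color $j$, then $y_j(v)=1-y_i(v)$, which carries it to the next depth.

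Let $C=(\lambda_1,\lambda_2,\lambda_3)$ contain no spoiled variable. Applying the claim to its six leaves gives $y_j(C^-)\preceq\lambda_j\preceq y_j(C^+)$ for $j=1,2,3$. Summing over $j$ yields
$$1\preceq\lambda_1+\lambda_2+\lambda_3\preceq1.$$
So $C$ is satisfied. For a no-instance it follows that $15\kappa/\rho\ge\varepsilon_0m$, and hence $\kappa=\Omega(n)$. ∎

*Proof of Theorem 1.* Apply Proposition 5 with $\varphi_1$ the cut function of an undirected path on three vertices, and $\varphi_2,\varphi_3$ the cut function of one undirected edge.

Let $\mathcal P_i$ consist of the components of $G_i$, including isolated vertices, on which $c_i$ vanishes. The zeros of $f_i$ are exactly the unions of members of $\mathcal P_i$. So $\mathrm{OPT}=0$ exactly when this Partition Matching instance is solvable. For $k>3$, add empty families. Membership in NP is clear. ∎

## 3 Algorithms and the Trichotomy

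There are two ways for $(s_i)$ not to be large, and each has an exact algorithm.

**Lemma 7.** *If $f_3,\dots,f_k$ are modular, MSCA is solvable in polynomial time with value oracles.*

*Proof.* For $k\le2$ this is submodular minimization. Otherwise let $w(v)=\min_{i\ge3}f_i(\{v\})$, and extend $w$ additively to sets. Writing $X=A_1$ and $Y=V\setminus A_2$, we must minimize
$$f_1(X)+f_2(V\setminus Y)+w(Y)-w(X)\quad\text{subject to }X\subseteq Y.$$
Regard $(X,Y)$ as a subset of two disjoint copies of $V$. The objective is submodular, and the feasible sets form an explicitly given lattice. Minimization over such a lattice takes polynomial time [17, Chapter 49]. ∎

**Lemma 8.** *If every $f_i$ splits over given blocks of size at most two, MSCA is solvable in polynomial time.*

*Proof.* Let $w(v)=\min_if_i(\{v\})$. For each block $\{u,v\}$ of each $f_i$, create an edge $uv$ with gain $w(u)+w(v)-f_i(\{u,v\})$.

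In any partition, the two-element blocks of $f_i$ that lie inside $A_i$, taken over all $i$, form a matching $M$. Every other element $v$ contributes at least $w(v)$. So the cost is at least $w(V)-\mathrm{gain}(M)$.

Conversely, given a matching $M$, assign each edge to the label that created it and each unmatched element to its cheapest label. By subadditivity, the cost is at most $w(V)-\mathrm{gain}(M)$. A maximum-weight matching therefore gives an optimal partition. ∎

The next lemma lets us derive the hardness in case (b) from Proposition 5.

**Lemma 9.** *For every cost function $\varphi$ there is a modular function $b$ such that $\varphi'=\varphi-b$ is a cost function with $z(\varphi')\ge s(\varphi)$.*

*Proof.* Let $b$ be a vertex of the base polytope of $\varphi$ [17, Chapter 44]. Then $b(S)\le\varphi(S)$ for all $S$, with equality on the ground set $U$. Thus $\varphi'\ge0$ and $U_{\varphi'}=U$.

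Each weak component of $G_{\varphi'}$ is a zero of $\varphi'$, and so is its complement. By Proposition 11, $\varphi'$ splits over these components. Since $b$ is modular, $\varphi$ splits over them too. ∎

*Proof of Theorem 2.* If $\varphi$ splits over some blocks, the intersection of a zero with a block is again a zero. So no arc of $G_\varphi$ joins different blocks, and $z(\varphi)\le s(\varphi)$. The three cases are therefore exclusive and exhaustive.

In case (a), either at most two of the $f_i$ are non-modular, or all $s_i\le2$. Apply Lemma 7 or Lemma 8.

In case (c), renumber the labels so that Proposition 5 applies to labels $1,2,3$, and put $f_i(S)=|S|$ for $i>3$. An element with such a label is outside its list, so the proof is unchanged.

For the algorithm in case (b), replace each $\varphi\in\Gamma_i$ by the function
$$\varphi^\circ(S)=|S\setminus U_\varphi|+\delta_{G_\varphi}(S\cap U_\varphi)$$
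from [4, Lemma 6]. It has the same zeros as $\varphi$. Since the families are finite, there is a constant $K\ge1$ with $\varphi/K\le\varphi^\circ\le K\varphi$ for all their members. Also $s(\varphi^\circ)\le z(\varphi)$. So case (a) solves the new instance exactly, and this gives a $K^2$-approximation.

For the hardness in case (b), renumber the labels and choose $\varphi_i\in\Gamma_i$ with $s(\varphi_1)\ge3$ and $s(\varphi_2),s(\varphi_3)\ge2$. Let $\varphi_i'=\varphi_i-b_i$ be given by Lemma 9. Case (c) provides hard instances $f_1',\dots,f_k'$ built from unweighted copies of the $\varphi'_i$.

Choose a constant $M\ge1$ that is at least every coefficient of every $b_i$, and put $f_i(S)=f_i'(S)+M|S|$. Because the copies are disjoint, $f_i$ is a non-negative modular function plus copies of $\varphi_i$ for $i\le3$. It is modular for $i>3$. The cost of every partition has increased by exactly $Mn$. So it is NP-hard to distinguish $\mathrm{OPT}=Mn$ from $\mathrm{OPT}\ge(M+\varepsilon)n$. ∎

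## 4 The Size of the Gap

This section proves Theorem 3. We may take $\varepsilon$ to be rational in the lower bounds.

### 4.1 Rounding the Convex Relaxation

*Proof of Theorem 3(a).* Assume $k\varepsilon<1$, since otherwise any one-label solution suffices. Let $\eta=1-\min_if_i(V)$. The best one-label solution costs $1-\eta$, so we may also assume $\eta\le1/(k-1)$.

The functions are then nearly monotone. For $S\subseteq T$, submodularity gives
$$f_i(S)\le f_i(T)+f_i(S\cup(V\setminus T))-f_i(V)\le f_i(T)+\eta.\tag{1}$$

Solve the Lovász-extension relaxation of [3], which takes polynomial time. It gives numbers $x_{v,i}\ge0$ with $\sum_ix_{v,i}=1$ for each $v$. With
$$X_i(\theta)=\{v:x_{v,i}>\theta\},\qquad\ell_i=\int_0^1f_i(X_i(\theta))\,d\theta,$$
we have $\sum_i\ell_i\le\mathrm{OPT}\le\varepsilon$.

Put $m=\lceil1/\sqrt{k\varepsilon}\,\rceil+1$ and $\delta=1/m$. Choose $\theta$ uniformly in $(\delta,1)$ and set
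$$A_1=X_1(1-\theta),\qquad A_2=X_2(\theta-\delta)\setminus A_1.$$
Give each remaining element $v$ a label $i\ge3$ that maximizes $x_{v,i}$.

Each remaining element has $\sum_{i\ge3}x_{v,i}\ge\delta$. Hence $A_i\subseteq X_i(\tau)$ for all $i\ge3$ and $0<\tau<\delta/k$. Averaging (1) over these $\tau$ gives $f_i(A_i)\le\eta+km\ell_i$. Also $\mathbb E f_1(A_1)\le\ell_1/(1-\delta)\le2\ell_1$.

For label 2, write $\theta=u+j\delta$, where $u$ is uniform in $(0,\delta)$ and $j$ is uniform in $\{1,\dots,m-1\}$. Fix $u$. Let $B_j=X_2(u+j\delta)$, and let $C_j$ be the set $A_2$ obtained for $j$. Since $X_2(\theta)$ is disjoint from $A_1$, we have $B_j\subseteq C_j\subseteq B_{j-1}$.

Put $D_j=\bigcup_{l=j}^{m-1}(C_l\setminus B_l)$ and $D_m=\emptyset$. Then $B_j\cup D_j=C_j$ and $B_j\cap D_j=D_{j+1}$. By submodularity,
$$\sum_{j=1}^{m-1}\big(f_2(C_j)-f_2(B_j)\big)\le\sum_{j=1}^{m-1}\big(f_2(D_j)-f_2(D_{j+1})\big)=f_2(D_1)\le1.$$
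It follows that $\mathbb E f_2(A_2)\le2\ell_2+1/(m-1)$.

Since $m\le3/\sqrt{k\varepsilon}$, the expected total cost is at most
$$(k-2)\eta+km\varepsilon+\frac1{m-1}\le\gamma_k+4\sqrt{k\varepsilon}.$$
Only $O(n)$ partitions arise as $\theta$ varies, so we can try them all. ∎

### 4.2 A Matching Oracle Lower Bound

We hide a cheap partition using truncated functions of the kind used by Svitkina and Fleischer [18]. The construction is in the spirit of the symmetry gap arguments of [5].

*Proof of Theorem 3(b).* Let $m$ be even. For each unordered pair of labels $i\ne j$, take a separate set $V_{ij}$ of $m$ elements, and let $V$ be their union. Put $N_i=\bigcup_{j\ne i}V_{ij}$.

Divide each $V_{ij}$ into fixed pairs. Independently for each pair, place a uniformly random one of its elements in $O_i$ and the other in $O_j$. Then $(O_1,\dots,O_k)$ is a partition, and $|O_i|=|N_i|/2=(k-1)m/2$.

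Let $\Delta=\varepsilon m/4$. For $S\subseteq N_i$ and $a\in\{m,(k-2)m\}$, define
$$r_{i,a}(S)=\min\{a,\ |S|,\ |S\setminus O_i|+a/2+\Delta\},$$
$$h_i(S)=\frac{r_{i,m}(S)+r_{i,(k-2)m}(S)-|S|}{m}.$$
Define $h_i^0$ in the same way, omitting the third term of each minimum. Then
$$h_i^0(S)=\psi(|S|/m),\qquad\psi(t)=\min\{t,\,1,\,k-1-t\}.$$

Both $h_i$ and $h_i^0$ are submodular by Proposition 13. Each of the three terms defining $r_{i,a}(S)$ is at least $a|S|/|N_i|$; for the third, use $|S\cap O_i|\le|N_i|/2$. Hence $0\le h_i\le h_i^0\le1$.

With $\eta=1/(k-1)$, the functions
$$f_i(S)=(1-\eta)\,\mathbf 1[S\not\subseteq N_i]+\eta\,h_i(S\cap N_i)\tag{2}$$
form a bounded instance. So do the functions $f_i^0$ obtained from $h_i^0$.

In the first instance $h_i(O_i)\le2\Delta/m$, so $\mathrm{OPT}\le k\eta\varepsilon/2\le\varepsilon$.

In the second instance, a partition with some $A_i\not\subseteq N_i$ costs at least $1-\eta=\gamma_k$. For any other partition, the numbers $y_{ij}=|A_i\cap V_{ij}|/m$ satisfy $y_{ij}+y_{ji}=1$, and the cost is $\eta\sum_i\psi(\sum_jy_{ij})$. This expression is concave in $y$, so it is minimized at a $0/1$ point. Such a point is a tournament, and $\sum_jy_{ij}$ is the out-degree of $i$. A tournament has at most one source and one sink, and $\psi$ equals $1$ at all other out-degrees. Hence $\mathrm{OPT}\ge\eta(k-2)=\gamma_k$.

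It remains to compare the oracles. Fix $S\subseteq N_i$ and a subset $S'\subseteq S$ of size $\min\{a,|S|\}$. By Proposition 13, the third term changes $r_{i,a}(S)$ only if $|S'\cap O_i|>a/2+\Delta$. This count has mean at most $a/2$. It is a sum of $(k-1)m/2$ independent variables, each confined to an interval of length one. By Hoeffding's inequality, the event has probability at most
$$\exp\left(-\frac{4\Delta^2}{(k-1)m}\right)=2^{-\Omega(n)}.$$

Fix the random bits of an algorithm and run it on $(f_i^0)$. Its queries do not depend on the hidden partition. Unless there are exponentially many, a union bound shows that with probability $1-o(1)$ it receives the same answers from $(f_i)$. ∎

### 4.3 Hardness for Explicit Functions

Parts (c) and (d) use one reduction. Its covering part is related to the reduction from vertex cover in $k$-partite hypergraphs in [13].

A *system* consists of a finite set $X$ with a rational probability measure $\mu$, a family of two-element subsets called *conflicts*, and a family of non-empty subsets called *clauses*. Let $\alpha$ be the largest measure of a set containing no conflict. Let $\alpha'$ be the largest measure of a set containing no clause.

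**Lemma 10.** *Fix integers $2\le t\le k$ and a rational $\eta\in(0,1)$. From a system whose clauses have size at most $t$, one can construct in polynomial time a bounded instance with the following properties.*

*(i) If $T,D\subseteq X$, the set $T$ contains no conflict, and $T\cup D$ meets every clause, then $\mathrm{OPT}\le k\mu(D)$.*

*(ii) $\mathrm{OPT}\ge\min\{1-\eta,\ \eta(k-t-k\alpha-k\alpha')\}$.*

*Proof.* Create an element $(K,\pi)$ for each conflict or clause $K$ and each injection $\pi:K\to[k]$. A set that is both a conflict and a clause is used once in each role. Let $N_i$ consist of the elements with $i\in\pi(K)$.

For $x\in X$, let $H_{x,i}$ be the set of conflict elements $(K,\pi)$ with $x\in K$ and $\pi(x)=i$. Let $Q_{x,i}$ be the corresponding set of clause elements. Define $f_i$ by (2), with
$$h_i(S)=\mu\{x:\ S\cap Q_{x,i}\ne\emptyset\text{ and }H_{x,i}\not\subseteq S\}.$$
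By Proposition 12, this is a bounded instance.

For (i), give a conflict element $(K,\pi)$ the label $\pi(x)$ if $K\cap T=\{x\}$, and any label in $\pi(K)$ if $K\cap T=\emptyset$. Give a clause element the label $\pi(x)$ for some $x\in K\cap(T\cup D)$. Then $A_i\subseteq N_i$. If $x\in T$, then $H_{x,i}\subseteq A_i$. If $x\notin T\cup D$, then $Q_{x,i}\cap A_i=\emptyset$. Thus $h_i(A_i)\le\mu(D)$ for every $i$.

For (ii), we may assume that $A_i\subseteq N_i$ for all $i$, since otherwise the cost is at least $1-\eta$. Put
$$P_i=\{x:H_{x,i}\subseteq A_i\},\qquad Z_i=\{x:Q_{x,i}\cap A_i=\emptyset\}.$$

The points lying in at least two of the $P_i$ contain no conflict $K$. Otherwise we could choose an injection $\pi$ with $x\in P_{\pi(x)}$ for both $x\in K$, and $(K,\pi)$ would have two labels. Hence $\sum_i\mu(P_i)\le1+k\alpha$.

The points lying in at least $t$ of the $Z_i$ contain no clause $K$. Otherwise we could choose an injection $\pi$ with $x\in Z_{\pi(x)}$ for all $x\in K$, and $(K,\pi)$ would have no label in $\pi(K)$. Hence $\sum_i\mu(Z_i)\le t-1+k\alpha'$.

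Summing $h_i(A_i)\ge1-\mu(P_i)-\mu(Z_i)$ over $i$ proves (ii). ∎

*Proof of Theorem 3(c).* Bansal and Khot [1] proved the following under the UGC. For every $\delta>0$, it is NP-hard to distinguish graphs with two disjoint independent sets, each of density at least $1/2-\delta$, from graphs whose independent sets all have density at most $\delta$.

Let $X$ be the vertex set with the uniform measure, and make each edge both a conflict and a clause. Apply Lemma 10 with $t=2$ and $\eta=1/(k-1)$.

In the first case, let $T$ be one of the two independent sets and let $D$ be the complement of their union. This gives $\mathrm{OPT}\le2k\delta$. In the second case, $\mathrm{OPT}\ge\gamma_k-2k\delta$. Take $\delta=\varepsilon/(2k)$. ∎

*Proof of Theorem 3(d).* Guruswami and Lee [8] proved that, for every $q\ge2$ and $\delta>0$, it is NP-hard to distinguish the following cases for a $2q$-uniform hypergraph on a vertex set $W$ with a probability measure:

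- some coloring $\chi:W\to[q]$ shows all $q$ colors on every hyperedge;
- every set containing no hyperedge has measure at most $\delta$.

Take $q=\lceil\sqrt k\,\rceil$ and $\delta=1/k$. Let $X=[q]\times W$ with the product measure, uniform on $[q]$. The conflicts are the pairs $\{(c,w),(c',w)\}$ with $c\ne c'$. The clauses are the sets $\{c\}\times e$ for hyperedges $e$. Then $t=2q\le k$ and $\alpha=1/q$. Apply Lemma 10 with $\eta=1/\lceil k-4\sqrt k\,\rceil$.

In the first case, $T=\{(\chi(w),w):w\in W\}$ contains no conflict and meets every clause. So $\mathrm{OPT}=0$.

In the second case $\alpha'\le1/k$, and
$$k-t-k\alpha-k\alpha'\ \ge\ k-3\sqrt k-3\ \ge\ k-4\sqrt k\ \ge\ \frac1\eta-1.$$
Therefore $\mathrm{OPT}\ge1-\eta\ge1-1/(k-4\sqrt k)$. ∎

**Remark.** A recent preprint [14] states that, for every small $\delta>0$, it is NP-hard to distinguish 3-colorable graphs from graphs with no independent set of density $\delta$. Granting this, the bound in (d) improves to $1-1/(k-5)-\varepsilon$ for $k\ge7$.

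To see this, reduce one formula both to such a graph $G$ and to a hypergraph as above with $q=3$. Take $X=V(G)\times W$, conflicts $\{(u,w),(u',w)\}$ for edges $uu'$, and clauses $\{u\}\times e$. For a yes-instance, let $T$ consist of the pairs whose two colors agree. For a no-instance, $\alpha,\alpha'\le\delta$. Now apply Lemma 10 with $t=6$ and $\eta=1/(k-5)$. None of our theorems depends on [14].

## 5 Two Non-monotone Functions

This case resembles minimum $s$-$t$ cut with a monotone submodular edge cost, for which bounds of order $\sqrt n$ up to logarithmic factors are known [10]. As in [9, 10], we replace monotone functions by modular upper bounds. We choose the bounds from a random sample; sampling also underlies the $\sqrt{n/\log n}$ ratios obtained for other problems in [18]. Write $f(v\mid S)=f(S\cup\{v\})-f(S)$.

*Proof of Theorem 4, upper bound.* Let $(O_i)$ be an optimal partition, and put $W=\sum_{i\ge3}f_i(O_i)$. We may assume that we know a number $B$ with $W\le B\le2W$. Indeed, if $W>0$, the largest $f_i(\{v\})$ with $i\ge3$ and $v\in O_i$ lies between $W/n$ and $W$. So it suffices to try $0$ and the numbers $2^jf_i(\{v\})$ with $0\le j\le\lceil\log_2n\rceil$.

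Put $L=\lceil\log_2n\rceil$ and $p=1/\lceil\sqrt{n/L}\,\rceil$. Let $Y$ contain each element independently with probability $p$. Divide $Y$ into sets $Y_1,\dots,Y_L$ of size at most $|Y|/L+1$.

Enumerate all arrays $(a_{it})$ of non-negative integers, indexed by $3\le i\le k$ and $1\le t\le L$, whose sum is at most $2kL$. There are at most $2^{3kL}=n^{O(k)}$ of them. For each array, set $S_{i,0}=\emptyset$ and
$$S_{i,t}=S_{i,t-1}\cup\Big\{v\in Y_t:\ f_i(v\mid S_{i,t-1})\le\frac{a_{it}B}{kL}\Big\}.$$
Let $S_i=S_{i,L}$. Replace each $f_i$ with $i\ge3$ by the modular function $w_i(A)=\sum_{v\in A}f_i(v\mid S_i)$, and solve the resulting instance by Lemma 7. Return the best partition found, measured by the original costs.

By monotonicity and submodularity,
$$f_i(A)\le f_i(S_i)+w_i(A)\quad(i\ge3),\qquad\sum_{i\ge3}f_i(S_i)\le2B\Big(\frac{|Y|}L+1\Big).\tag{3}$$

We claim that for some array, each $S_i$ contains $X_i=O_i\cap Y$. Let $X_{i,t}=O_i\cap(Y_1\cup\dots\cup Y_t)$ and take
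$$a_{it}=\Big\lceil\frac{kL}B\big(f_i(X_{i,t})-f_i(X_{i,t-1})\big)\Big\rceil,$$
or $a_{it}=0$ if $B=0$. The increments sum to at most $W\le B$, so this array has sum at most $2kL$. If $X_{i,t-1}\subseteq S_{i,t-1}$ and $v\in O_i\cap Y_t$, then
$$f_i(v\mid S_{i,t-1})\le f_i(v\mid X_{i,t-1})\le f_i(X_{i,t})-f_i(X_{i,t-1}).$$
So $v\in S_{i,t}$, and the claim follows by induction.

For this array, $f_i(v\mid S_i)\le f_i(v\mid X_i\setminus\{v\})$. The event $v\in X_i$ is independent of $X_i\setminus\{v\}$. Therefore
$$\mathbb E\,w_i(O_i)\le\frac1p\,\mathbb E\sum_{v\in X_i}f_i(v\mid X_i\setminus\{v\})\le\frac{\mathbb E f_i(X_i)}p\le\frac{f_i(O_i)}p.$$
Together with (3), this bounds the expected cost by
$$f_1(O_1)+f_2(O_2)+\frac Wp+4W\Big(\frac{pn}L+1\Big)=O\big(\sqrt{n/\log n}\big)\cdot\mathrm{OPT}.\qquad∎$$

*Proof of Theorem 4, lower bound.* We adapt the hidden cut on parallel paths from [10]. For integers $q\ge2$ and $b\ge1$, take $m=qb$ disjoint paths, each with vertices $v_1,\dots,v_{2q-1}$. Define the costs as follows.

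- On each path, $f_1$ charges $1$ for $v_{2q-1}$ and $1$ for each cut edge among $v_1v_2,v_3v_4,\dots$.
- On each path, $f_2$ charges $1$ for $v_1$ and $1$ for each cut edge among $v_2v_3,v_4v_5,\dots$.
- For $i>3$, let $f_i(S)=|S|$.

Let $R$ contain one uniformly random odd-indexed vertex of each path, chosen independently. For $f_3$ we use one of the monotone functions
$$g^0(S)=\min\{m,|S|\},\qquad g^R(S)=\min\{m,\ |S|,\ |S\setminus R|+6b\}.$$

Under $g^R$, give $R$ label 3. On each path, give the earlier vertices label 1 and the later vertices label 2. This costs at most $6b$.

Under $g^0$, every partition costs at least $m$. If $t$ paths meet $A_3$, then $g^0(A_3)\ge t$. Every other path contributes at least $1$: it has an odd number of vertices, whereas labels 1 and 2 can each take only an even number of them for free.

By Proposition 13, a fixed query distinguishes $g^R$ from $g^0$ only if a fixed set of at most $m$ vertices contains more than $6b$ members of $R$. This count is a sum of independent indicators with mean at most $m/q=b$. By the Chernoff bound, the probability is at most $2^{-6b}$.

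Against $n^c$ queries, where $c\ge1$, take $b=\lceil c\log_2q\rceil$. For large $q$ we have $n\le2q^2b\le q^3$, so $n^c2^{-6b}=o(1)$. As in Section 4.2, the algorithm cannot distinguish the two instances, even if it also evaluates its own output. Their optima differ by a factor of at least $q/6=\Omega(\sqrt{n/\log n})$. ∎

## A Basic Lemmas

None of these facts is new.

**Proposition 11.** *Let $\varphi$ be a cost function on $U$ with $\varphi(K)=\varphi(U\setminus K)=0$. Then $\varphi(S)=\varphi(S\cap K)+\varphi(S\setminus K)$ for all $S$.*

*Proof.* Submodularity for $S$ and $K$ gives $\varphi(S)\ge\varphi(S\cap K)+\varphi(S\cup K)$. For $S\cup K$ and $U\setminus K$ it gives $\varphi(S\cup K)\ge\varphi(S\setminus K)$. The reverse inequality is subadditivity. ∎

**Proposition 12.** *For any sets $Q,H$, the function $d(S)=\mathbf 1[S\cap Q\ne\emptyset\text{ and }H\not\subseteq S]$ is submodular.*

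*Proof.* If $d(S\cup T)=1$, then neither $S$ nor $T$ contains $H$, and one of them meets $Q$. If $d(S\cap T)=1$, then both meet $Q$, and one of them does not contain $H$. Either event gives $d(S)+d(T)\ge1$, and both together give $d(S)=d(T)=1$. ∎

**Proposition 13.** *Let $a\ge0$ be an integer and let $\beta\ge0$. The function $r(S)=\min\{a,|S|,|S\setminus R|+\beta\}$ is monotone submodular. If $r(S)\ne\min\{a,|S|\}$, then every $S'\subseteq S$ of size $\min\{a,|S|\}$ satisfies $|S'\cap R|>\beta$.*

*Proof.* The function $|S\setminus R|+\min\{|S\cap R|,\beta\}$ is monotone submodular, and $r$ is its truncation at $a$. If $r(S)\ne\min\{a,|S|\}$, then $|S'\setminus R|+\beta\le|S\setminus R|+\beta<|S'|$. ∎
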